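# The Price of Removing Recurrence from Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many neurons a spiking neural network (SNN) needs to compensate for missing feedback loops on sequences of length $T$. We give two answers for discrete-time leaky integrate-and-fire networks. First, there is a fixed recurrent network with two non-leaky hidden neurons whose output, on suitable random real-valued inputs, cannot be predicted with 51% accuracy by a loop-free SNN with fewer than $cT^{1/3}/\log T$ neurons. Second, for every fixed non-solvable finite-state task, the least number of loop-free neurons is $\Theta(\sqrt{\log T})$. The upper bound uses non-leaky neurons with reset to zero and weights depending on $T$. Both lower bounds are unconditional and allow any depth, real weights, any leak and either standard reset rule.

## 1 Introduction

A spiking neuron carries its membrane potential from one time step to the next. An SNN therefore has memory even without recurrent connections, and it is not evident what such connections add.

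Nguyen et al. (2026) raised this question alongside their universality theorem for recurrent SNNs (RSNNs). Their experiments suggest that recurrence is worth more than additional neurons, especially on long sequences. Their theoretical separation concerns one hidden layer, constant inputs, no leak and no biases. Moreover, none of their constructions contains a feedback loop through two distinct neurons. It thus remained open how much depth and width are needed to replace such a loop.

The difficulty is that a real-valued potential can store an entire input history, while resets make its evolution nonlinear and discontinuous. Lower bounds based on finite precision or on affine state updates do not apply directly. Appendix C discusses this earlier work. Our contributions are as follows.

- We prove that one loop of two non-leaky neurons with real-valued inputs can be worth $\Omega(T^{1/3}/\log T)$ loop-free neurons, however these are arranged. The bound holds even for prediction slightly better than chance.
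- We determine, up to task-dependent constants, the loop-free size of every finite-state task. It is bounded for solvable tasks and $\Theta(\sqrt{\log T})$ for all others. The upper bound, for non-leaky neurons with reset to zero, has constant width and depth $O(\sqrt{\log T})$. It improves on the logarithmic depth of the usual divide-and-conquer construction.

## 2 Problem setup

### 2.1 Loop-free spiking networks as hypothesis set

We use the architecture of Nguyen et al. (2026). Given an input sequence $\boldsymbol s^0(t)=\boldsymbol x(t)$, the hidden layers $\ell\in[L]$ evolve by

$$
\begin{aligned}
\boldsymbol v^\ell(t)&=\beta^\ell\boldsymbol u^\ell(t-1)+\boldsymbol W^\ell\boldsymbol s^{\ell-1}(t)+\boldsymbol R^\ell\boldsymbol s^\ell(t-1)+\boldsymbol b^\ell,\\
\boldsymbol s^\ell(t)&=H\big(\boldsymbol v^\ell(t)-\vartheta^\ell\mathbf 1\big),\\
\boldsymbol u^\ell(t)&=\boldsymbol v^\ell(t)\odot\big(\mathbf 1-\boldsymbol s^\ell(t)\big).
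\end{aligned}
\tag{1}
$$

Here $\beta^\ell\in[0,1]$, $\vartheta^\ell>0$ and $\boldsymbol s^\ell(0)=\mathbf 0$. Weights, biases and initial potentials are arbitrary reals. The last line is **reset to zero**. **Reset by subtraction** replaces it by $\boldsymbol u^\ell(t)=\boldsymbol v^\ell(t)-\vartheta^\ell\boldsymbol s^\ell(t)$. (As printed, their equation (1) also subtracts $\vartheta^\ell$ from a silent neuron. We use the usual rule, as the proofs in their Appendix E do.)

The output and the **prediction** are

$$
\boldsymbol y(t)=\beta^{L+1}\boldsymbol y(t-1)+\boldsymbol W^{L+1}\boldsymbol s^L(t)+\boldsymbol b^{L+1},\qquad
\hat{\boldsymbol y}(t)=H\big(\boldsymbol y(t)-\tfrac12\mathbf 1\big),
$$

with $\beta^{L+1}\in[0,1]$. The **size** of a network is its number of hidden and output neurons.

**Definition 2.1 (Plain and loop-free networks).** *A network is **plain** if every $\boldsymbol R^\ell$ vanishes. It is **loop-free** if its neurons can be ordered so that every $\boldsymbol R^\ell$ is lower triangular. Self-connections are allowed.*

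### 2.2 Finite-state tasks as target functions

A **finite-state task** is a finite automaton with initial state $q_0$ and an output map $\omega$ from states to binary vectors. On letters $a_1,a_2,\dots$, presented in one-hot encoding, the target at time $t$ is $\omega(q_0a_1\cdots a_t)$. We take the automaton to be minimal: all states are reachable, and any two give different outputs after some word. A network **solves the task up to time $T$** if its prediction equals the target for all inputs and all $t\le T$.

**Definition 2.2 (Solvability).** *The transition monoid consists of the maps on states induced by words. A task is **solvable** if every group contained in this monoid is solvable.*

The **word problem** of a finite group $G$ has letters $g_t\in G$, and its target is an injective encoding of $g_1\cdots g_t$. It is non-solvable whenever $G$ is nontrivial and **perfect**, that is, generated by commutators. The standard example is $A_5$.

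## 3 The cost of removing recurrence

Let $\Psi$ be the RSNN with one hidden layer of two neurons, reset to zero, output $y(t)=s_1(t)$, and

$$
\beta=\vartheta=1,\qquad \boldsymbol b=\boldsymbol u(0)=\mathbf 0,\qquad
\boldsymbol W=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad
\boldsymbol R=\begin{bmatrix}0&1/2\\1/2&0\end{bmatrix}.
$$

In both theorems, the loop-free networks may depend on $T$, and the lower bounds cover both reset rules.

**Theorem 3.1 (Two recurrent neurons vs. arbitrary depth).** *For every $\epsilon\in(0,1/2)$ there is $c>0$ such that the following holds for all sufficiently large $T$. There is a finitely supported distribution on $[-1,1]^{2\times T}$ under which every loop-free network of size at most*

$$c\,T^{1/3}/\log T$$

*predicts the output of $\Psi$ at time $T$ with probability at most $1/2+\epsilon$.*

The network $\Psi$ is not a finite automaton. For finite-state tasks, which RSNNs solve with bounded size, we obtain the exact order of the cost.

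**Theorem 3.2 (Sharp size for finite-state tasks).** *Fix a finite-state task and let $T$ be sufficiently large. All constants below depend only on the task.*

1. *A plain network of width $O(1)$ and depth $O(\sqrt{\log T})$ solves the task up to time $T$. Its hidden neurons are non-leaky with reset to zero, and its parameters are rationals with $O(\log T)$ bits. For a solvable task, depth $O(1)$ suffices.*
2. *If the task is not solvable, every loop-free network solving it up to time $T$ has size $\Omega(\sqrt{\log T})$.*
3. *For the word problem of a nontrivial perfect group $G$ there is $c>0$ such that, on independent uniform letters, every loop-free network of size at most $c\sqrt{\log T}$ is correct at time $T$ with probability at most $1/|G|+1/T$.*

Thus the longest horizon over which $N$ plain neurons can track $A_5$ is $2^{\Theta(N^2)}$.

## 4 Where the bounds come from

Both lower bounds rest on one structural fact. On a suitable moving window of potentials, a reset sends the top part of the window below the rest, and so preserves cyclic order. After rounding, a loop-free network of size $N$ becomes a cascade of $3N$ machines that preserve cyclic order, each with polynomially many states.

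The network $\Psi$ can follow a pointer through a sequence of arbitrary functions. Each machine in a cascade extends the number of random functions that can be followed by only $O(\log T)$, provided their domain is large enough. This gives Theorem 3.1.

For a fixed perfect group, a machine with $w$ cyclically ordered states can follow a product of $2^{\Theta(\sqrt{\log w})}$ letters. Each neuron therefore multiplies the attainable horizon by at most $2^{O(\sqrt{\log T})}$. Conversely, one neuron with reset to zero can run such a machine in its spike phase, using control signals shared with many other neurons. This gives Theorem 3.2.

## 5 Conclusion

Depth and width cannot replace feedback at bounded cost. The cost is $\Theta(\sqrt{\log T})$ for non-solvable finite-state tasks, and at least polynomial for a particular loop of two neurons. We do not know whether the exponent $1/3$ is optimal, or whether the upper bound of Theorem 3.2 holds with reset by subtraction or with a prescribed leak $\beta<1$.

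## A Roadmap to the appendix

- Section B fixes notation, and Section C discusses related work.
- Section D reduces loop-free networks to circular cascades.
- Section E proves Theorem 3.1.
- Section F proves parts 2 and 3 of Theorem 3.2, and Section G proves part 1.

## B Notations

We write $[m]=\{1,\dots,m\}$ and $\langle w\rangle=\{0,\dots,w-1\}$. The Heaviside function satisfies $H(0)=1$, and $\log$ has base two. The Euclidean and $\ell^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. The identity of a group is $1$. Auxiliary symbols are local to their section.

## C Related works

**Expressivity of SNNs.** Nguyen et al. (2025) study static inputs, and Hundrieser et al. (2025) give representation and size bounds for functions of spike trains. Ramaswamy & Banerjee (2014) characterize feedforward networks of abstract neurons without size constraints. That recurrent threshold networks realize finite automata is classical (Minsky, 1967); Senge (2026) gives an explicit version for leaky neurons.

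The closest structural work is Yang (2026), who analyzes single neurons for parallel evaluation. The invariant in Lemma D.2(2) appears there, as does the lower envelope of the potential for reset to zero. The link between integrate-and-fire neurons and circle maps is much older (Keener et al., 1981). Our rounding by expected future behavior adapts the monotone branching program technique of Meka & Zuckerman (2013).

**State tracking.** Logarithmic-depth constructions are known for transformers (Liu et al., 2023) and state-space models (Heo et al., 2026). Liu et al. also use the Krohn–Rhodes theorem for solvable tasks, as we do. For state-space models, Merrill et al. (2024) prove limitations under a complexity assumption, and Shakerinava et al. (2026) do so at finite precision. Nested commutators are familiar from Barrington (1989). Their use in Lemma F.1 is inspired by the Zassenhaus contraction argument and by the stability theorem of Thurston (1974).

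**Pointer chasing.** This is a standard source of sequential hardness (Nisan & Wigderson, 1993). Zubić et al. (2026) apply it to multi-layer state-space models by summarizing each input block as a finite-precision affine map. The block map of a spiking neuron can have at least as many pieces as the block has steps (Yang, 2026), so we need a different argument.

## D Auxiliary results

### D.1 A single neuron

**Definition D.1 (Circular maps).** *A map $f:X\to Y$ between linearly ordered sets is **circular** if, for some $\sigma:X\to\mathbb Z$, the map $(n,x)\mapsto(n+\sigma(x),f(x))$ from $\mathbb Z\times X$ to $\mathbb Z\times Y$ is nondecreasing in the lexicographic orders.*

Nondecreasing maps are circular, and so are compositions of circular maps. A map $f:\langle w\rangle\to\langle q\rangle$ is circular exactly when it has a **lift**: a nondecreasing $F:\mathbb Z\to\mathbb Z$ with $F(x+w)=F(x)+q$ and $F\equiv f\pmod q$ on $\langle w\rangle$.

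Consider a neuron with self-weight $\rho$. Define its **charge** by $z(t)=\beta u(t)+\rho s(t)$, and let $i(t)$ be its current from all other sources. Then $s(t)=H(z(t-1)+i(t)-\vartheta)$ and $z(t)=\phi(z(t-1)+i(t))$, where

$$
\phi(v)=\begin{cases}\beta v,&v<\vartheta,\\ \beta\vartheta-\Delta+\gamma(v-\vartheta),&v\ge\vartheta.\end{cases}
$$

Here $\Delta=\beta\vartheta-\rho$, with $\gamma=0$ for reset to zero and $\gamma=\beta$ for reset by subtraction. An output neuron has the same form with $\vartheta=1/2$, $\Delta=0$ and $\gamma=\beta$, its prediction serving as its spike.

On each side of the threshold, $\phi$ is nondecreasing and 1-Lipschitz. Across the threshold,

$$
-\Delta\le\phi(v')-\phi(v)\le v'-v-\Delta\qquad(v<\vartheta\le v').\tag{2}
$$

Put $d=\max(\Delta,0)$ and $\alpha(b)=\inf_{v\ge b}\phi(v)$. The function $\alpha$ is finite and nondecreasing.

**Lemma D.2 (Order properties).**

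1. *For every $b$, the map $\phi$ restricts to a circular map $[b,b+d]\to[\alpha(b),\alpha(b)+d]$.*
2. *For fixed currents, the number of spikes up to any given time is nondecreasing in the initial charge.*

*Proof.* (1) If $d=0$, then $\alpha=\phi$ and the claim is trivial. Let $d=\Delta>0$. For $v\in[b,b+d]$ and $v'\ge b$, the difference $\phi(v)-\phi(v')$ is at most $\Delta$ if $v\le v'$, and at most $v-v'\le d$ otherwise. This gives the stated range. If $v<\vartheta\le v'$ both lie in $[b,b+d]$, then $\phi(v')\le\phi(v)$ by (2). Hence $\sigma(v)=H(v-\vartheta)$ witnesses circularity.

(2) Run two copies from charges $z\le z'$. Let $k$ be the spike count of the second minus that of the first. We show that $k\ge0$ and $z-z'\le kd$ are preserved. This is clear if both or neither fire. If only the second fires, the new difference of charges is at most $\Delta\le(k+1)d$. If only the first fires, then $0<z-z'\le kd$, so $k\ge1$ and $d=\Delta$. By (2), the new difference is at most $(k-1)d$. □

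### D.2 Rounding a network

**Definition D.3 (Circular cascades).** *A **circular cascade** with $n$ levels and width $w$ reads letters $a_1,\dots,a_K$. It has states $S_k=(X_k^1,\dots,X_k^n)\in\langle w\rangle^n$, with $S_0$ fixed. Each update $X_{k-1}^j\mapsto X_k^j$ is a circular map, which may depend arbitrarily on $j$, $k$, $a_k$ and $X_{k-1}^{<j}=(X_{k-1}^1,\dots,X_{k-1}^{j-1})$.*

**Proposition D.4 (Reduction).** *Divide $[T]$ into $K$ consecutive nonempty blocks. Suppose the input in block $k$ is a function of $a_k$, where $a_1,\dots,a_K$ are independent and finite-valued. For every loop-free network of size $N$, there is a circular cascade with $3N$ levels and width $w\le10NT^4$, a power of two, such that a function of $S_K$ equals $\hat{\boldsymbol y}(T)$ with probability at least $1-1/(2T)$.*

*Proof.* Order the neurons so that each receives spikes only from itself and earlier neurons. We replace them in turn by rounded neurons, using three levels each. Suppose the earlier neurons are described by levels with state $Z_k$, and that $(Z_{k-1},a_k)$ determines their spikes in block $k$ and in the step preceding it. This pair then determines the currents of the next neuron in block $k$.

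**Step 1: Cells.** Start the earlier levels after block $k$ in state $\zeta$, and start the unrounded next neuron with charge $z$. Let $\Phi_{k,\zeta}(z)\in[0,T^2]$ be the expected sum of its cumulative spike counts over the remaining times.

By Lemma D.2(2), raising the charge from $z$ to $z'$ increases this sum by a nonnegative integer. That integer vanishes only if the spike trains agree. So the trains differ with probability at most $\Phi_{k,\zeta}(z')-\Phi_{k,\zeta}(z)$. Put $\delta=1/(2NT^2)$ and define the nondecreasing cell index

$$c_{k,\zeta}(z)=\lfloor\Phi_{k,\zeta}(z)/\delta\rfloor\le2NT^4.$$

**Step 2: Rounding.** The rounded neuron carries a pair $(l,z)$ with $z\in[l,l+d]$. Initially both entries equal $z(0)$. A current $i$ changes the pair to $(\alpha(l+i),\phi(z+i))$. At the end of block $k$, write $c=c_{k,Z_k}$ and record

$$A_k=c(l)+c(l+d),\qquad C_k=c(z).$$

Replace $l$ by a representative $l^*(k,Z_k,A_k)$ with the same value of $A_k$. Both summands of $A_k$ are nondecreasing in $l$, so both are preserved. Thus $[l^*,l^*+d]$ meets the same cells as $[l,l+d]$. We can therefore replace $z$ by a representative $z^*(k,Z_k,A_k,C_k)\in[l^*,l^*+d]$ in the same cell.

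**Step 3: The three levels.** The representative $l^*$ is nondecreasing in $A_k$, and $z^*$ is nondecreasing in $C_k$. Extend them to unattained indices by reusing the representative of a nearest attained index. For $k=0$, let all representatives be $z(0)$.

Given $(Z_{k-1},a_k)$, the map $A_{k-1}\mapsto A_k$ is nondecreasing. Given also $A_{k-1}$, the map $C_{k-1}\mapsto C_k$ is circular by Lemma D.2(1). A third level records the last spike value in the block. Its update does not depend on its own state, so it is circular too. This extends the induction hypothesis. All indices are at most $4NT^4$, which gives the width bound.

**Step 4: Error.** Drive the neuron by its rounded predecessors. Compare the runs that perform only the first $k-1$ and only the first $k$ roundings. They agree through block $k$ and then continue from charges in the same cell. Later letters are independent of the past, so by Step 1 their spike trains differ with probability at most $\delta$.

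Outside an event of probability $NK\delta\le1/(2T)$, no rounding of any neuron changes its spike train. By induction over the neurons, all spikes then agree with those of the original network. The final predictions are recorded in $S_K$. □

## E Proof of Theorem 3.1

### E.1 Two neurons follow a pointer

Let $m$ be even and $\eta=1/(8m)$. We say that a neuron of $\Psi$ **holds** $p\in[m]$ if its potential is $1-\eta p$, the other potential lies in $[1/2,5/8]$, and neither neuron has just fired.

**Lemma E.1.** *For every $\pi:[m]\to[m]$ and either neuron, there is an input in $[-1,1]^{2\times(m+2)}$ with the following property. For every $p$, if that neuron holds $p$ beforehand, then the other holds $\pi(p)$ afterwards.*

*Proof.* Give the holder the input $\eta$ in steps $1,\dots,m$ and zero afterwards. It first fires in step $p$. Give the other neuron the input $c(\tau)-c(\tau-1)$ in step $\tau$, where

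$$c(0)=c(1)=0,\qquad c(j+1)=\eta\,\pi(j)\quad(j\in[m]),\qquad c(m+2)=1.$$

Its potential stays in $[1/2,3/4]$ until the recurrent spike makes it fire in step $p+1$. From then on its potential is $c(\tau)-\eta\pi(p)<1$, and it ends at $1-\eta\pi(p)$. After its own reset, the former holder collects $\eta(m-p)+1/2\in[1/2,5/8]$ and does not fire again. Neither neuron fires in step $m+2$. □

Take $m=2\lfloor T^{2/3}/2\rfloor$ and $K=2\lfloor T^{1/3}/4\rfloor$. Let $\pi_1,\dots,\pi_K$ be independent uniform functions $[m]\to[m]$, and put $p_0=1$ and $p_k=\pi_k(p_{k-1})$.

The input begins with enough zeros to make its total length $T$. One step with input $(1-\eta,1/2)$ makes the first neuron hold $p_0$. The inputs of Lemma E.1 for $\pi_1,\dots,\pi_K$ follow, and the final input is $(1/16,0)$. Since $K$ is even, the output of $\Psi$ at time $T$ is $\mathbb 1[p_K\le m/2]$.

### E.2 Circular cascades lose the pointer

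Fix $\rho\in\mathbb N$. For a random point $p\in[m]$ and a finite-valued observation $O$, let $\sigma(p\mid O)$ be the largest probability that $p$ lies in a list of at most $\rho$ points chosen as a function of $O$.

**Lemma E.2 (Adaptive target sets).** *Let $\pi:[m]\to[m]$ be uniform and independent of $(p,O)$. Let $U=U(O,\pi)$ belong to a fixed family $\mathcal U$ of subsets of $[m]$. For $\epsilon\in(0,1]$,*

$$
\mathbb P(\pi(p)\in U)\le\sigma(p\mid O)+(1+\epsilon)\frac{\mathbb E|U|}{m}+m|\mathcal U|e^{-\epsilon\rho}.
$$

*Proof.* Condition on $O$ and order the points by their probabilities $\mu_1\ge\dots\ge\mu_m$. Put $\mu_{m+1}=0$. For $V\in\mathcal U$, let $n_j(V)$ count how many of the first $j$ points are mapped into $V$. This is a binomial variable with mean $j|V|/m$. Markov's inequality for $e^{\epsilon n_j(V)}$, together with $e^\epsilon-1\le\epsilon(1+\epsilon)$, gives

$$\mathbb P\big(n_j(V)\ge\rho+(1+\epsilon)j|V|/m\big)\le e^{-\epsilon\rho}.$$

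Except with probability $m|\mathcal U|e^{-\epsilon\rho}$, we thus have $n_j(V)\le\min(j,\rho)+(1+\epsilon)j|V|/m$ for all $j$ and $V$. For such $\pi$, summation by parts shows that the conditional probability of $\pi(p)\in U$ is

$$
\sum_{j=1}^m(\mu_j-\mu_{j+1})\,n_j(U)\le\sum_{j\le\min(\rho,m)}\mu_j+(1+\epsilon)\frac{|U|}m.
$$

Averaging proves the claim. □

Consider a circular cascade with $n$ levels and width $w\ge2$, a power of two, that reads $\pi_1,\dots,\pi_K$. Set

$$\rho=\lceil\epsilon^{-1}\ln(m^2w^{n+1})\rceil.$$

A **$(j,q)$-view** at time $k$ is an observation $(\zeta,c_\zeta(X_k^j))$, where $\zeta=X_k^{<j}$ and each $c_\zeta:\langle w\rangle\to\langle q\rangle$ is circular. Let $\sigma_k(j,q)$ be the maximum of $\sigma(p_k\mid O)$ over such views. The next lemma says that whatever is known about the pointer was essentially known one step earlier, at half the resolution.

**Lemma E.3 (Coarsening).** *For even $q\le w$ and $k\ge1$,*

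$$\sigma_k(j,q)\le\sigma_{k-1}(j,q/2)+7\rho/m.$$

*Proof.* Fix an optimal view at time $k$, with lists $\Lambda(\zeta',y)$. The values $\zeta=X_{k-1}^{<j}$ and $\pi=\pi_k$ determine $\zeta'=X_k^{<j}$ and a circular map $X_{k-1}^j\mapsto c_{\zeta'}(X_k^j)$. Choose a lift $F_{\zeta,\pi}$ of this map and put $\bar F_\zeta=\mathbb E_\pi F_{\zeta,\pi}$.

The function $\lfloor\bar F_\zeta/2\rfloor$ is nondecreasing and gains $q/2$ over a period $w$. Reducing it modulo $q/2$ therefore defines a $(j,q/2)$-view $O$ at time $k-1$. Each value of $O$ confines $X_{k-1}^j$, modulo $w$, to an integer interval $[x_-,x_+]$ with $\bar F_\zeta(x_+)-\bar F_\zeta(x_-)<2$. The list used at time $k$ is then contained in

$$
U(O,\pi)=\bigcup_{y=F_{\zeta,\pi}(x_-)}^{F_{\zeta,\pi}(x_+)}\Lambda(\zeta',\,y\bmod q).
$$

Since $\pi$ is independent of $O$, we have $\mathbb E|U|\le3\rho$. The set $U$ is determined by $\zeta'$ and a cyclic interval of $\langle q\rangle$, so it has at most $w^{n+1}$ possible values. Lemma E.2 bounds $\sigma_k(j,q)$ by $\sigma(p_{k-1}\mid O)+6\rho/m+1/m$. □

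*Proof of Theorem 3.1.* Let the network have size $N\le cT^{1/3}/\log T$. Apply Proposition D.4 with letters $\pi_k$, attaching the initial steps to the first block and the final step to the last. Then $n=3N$, and

$$D:=n\log w=O(N\log T),\qquad \rho=O(\epsilon^{-1}N\log T).$$

For small $c$ and large $T$, we have $D\le K-2$.

Applying Lemma E.3 $\log w$ times leads from $(j,w)$-views to $(j,1)$-views. A $(j,1)$-view reveals only $X^{<j}$. This is a $(j-1,w)$-view if $j>1$ and is trivial if $j=1$. Since $p_{K-1-D}$ is uniform, $D$ applications give

$$\sigma(p_{K-1}\mid S_{K-1})\le\rho/m+7D\rho/m.$$

A prediction from $S_K$ selects one of the two halves of $[m]$ as a function of $(S_{K-1},\pi_K)$. By Lemma E.2 and Proposition D.4, the network is correct with probability at most

$$\frac{1+\epsilon}2+\frac{7(D+1)\rho}{m}+\frac1{2T}.$$

The middle term is $O(c^2/\epsilon)$. The total is at most $1/2+\epsilon$ for small $c$ and large $T$. □

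## F Proof of the lower bounds in Theorem 3.2

In Subsections F.1 and F.2, $G$ is a nontrivial finite perfect group, the letters $g_t$ are independent and uniform in $G$, and $\Pi_t=g_1\cdots g_t$. Constants $C$ depend only on $G$ and may change between occurrences. Let $\mathrm u\in\mathbb R^G$ be the uniform distribution. The group acts isometrically on $\mathbb R^G$ by $(q\cdot a)(h)=q(ha^{-1})$.

### F.1 One level forgets a product

**Lemma F.1.** *For every $w\ge2$ there is an integer $B_0$ with $2\le B_0\le2^{C\sqrt{\log w}}$ such that every one-level circular cascade $(X_t)$ of width $w$ satisfies*

$$\mathbb E\,\big\|\operatorname{Law}(\Pi_{B_0}\mid X_{B_0})-\mathrm u\big\|_1\le\tfrac12.$$

*Proof.* Put $k=\lceil\sqrt{\log w}\rceil+k_0$ and $B_0=b^2$. The integers $k_0$ and $b$ are chosen at the end.

**Step 1: A time at which little information changes.** Let $q_t(x)=\operatorname{Law}(\Pi_t\mid X_t=x)-\mathrm u$, with $q_t(x)=0$ for unattained $x$. Put $e_t=\mathbb E\|q_t(X_t)\|^2\in[0,1]$. For $s<r$, the vector $q_r(X_r)$ is the conditional expectation of $q_s(X_s)\cdot g_{s+1}\cdots g_r$ given $X_r$. Hence

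$$\mathbb E\|q_s(X_s)\cdot g_{s+1}\cdots g_r-q_r(X_r)\|^2=e_s-e_r.\tag{3}$$

In particular, $e_t$ is nonincreasing. Choose $r\in\{b,2b,\dots,b^2\}$ with $e_{r-b}-e_r\le1/b$. By the chain rule for mutual information, some $t\in(r-b,r]$ satisfies

$$I(g_t;X_r\mid g_{t+1},\dots,g_r)\le(\ln w)/b.$$

Fix values of $g_{t+1},\dots,g_r$ for which the conditional information and the conditional mean square in (3), with $s=t-1$, sum to at most $(1+\ln w)/b$.

Write $X=X_{t-1}$, $q=q_{t-1}$ and $\psi(y)=q_r(y)\cdot(g_{t+1}\cdots g_r)^{-1}$. If $g_t=a$, then $X_r=Y_a(X)$ for a circular map $Y_a$. Let $\nu_a$ be the law of $Y_a(X)$, and let $\nu$ be the average of these laws. Put $\eta=\sqrt{2|G|(1+\ln w)/b}$. The inequalities of Pinsker and Cauchy–Schwarz give, for every $a\in G$,

$$\|\nu_a-\nu\|_1\le\eta,\qquad\mathbb E\|q(X)\cdot a-\psi(Y_a(X))\|\le\eta.\tag{4}$$

**Step 2: Passing to invertible maps.** For a law $\mu$ on $\langle w\rangle$, let $\xi_\mu:\mathbb R\to\langle w\rangle$ be the 1-periodic function taking the values $0,\dots,w-1$ on consecutive intervals of $[0,1)$ with lengths $\mu(0),\dots,\mu(w-1)$. Put $\xi=\xi_{\operatorname{Law}(X)}$ and $Q=q\circ\xi$. Then $\|Q\|\le1$, and $Q$ has at most $w$ jumps per period. All integrals below are over $[0,1]$.

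Let $\Gamma$ be the group of increasing piecewise linear homeomorphisms $F$ of $\mathbb R$ with $F(z+1)=F(z)+1$. Put $\operatorname{var}F=\int|F'-1|$. Changes of variables give

$$
\operatorname{var}F^{-1}=\operatorname{var}F,\qquad
\operatorname{var}(E\circ F)\le\operatorname{var}E+\operatorname{var}F,\qquad
\Big|\int f\circ F-\int f\Big|\le2\operatorname{var}F,\tag{5}
$$

the last for every measurable 1-periodic $f$ with $0\le f\le2$.

Since $Y_a$ is circular, $Y_a\circ\xi$ is a translate of $\xi_{\nu_a}$. In this translate, replace $\nu_a$ by $(1-\tau)\nu_a+\tau\nu$ with $\tau>0$. The new law has the same support as $\nu$, and the function changes on a set whose measure tends to zero with $\tau$. Let $P_a\in\Gamma$ map its intervals affinely onto the corresponding intervals of $\xi_\nu$. For small $\tau$, (4) gives

$$\operatorname{var}P_a\le\eta,\qquad\int\|Q(z)\cdot a-\psi(\xi_\nu(P_az))\|\,dz\le2\eta.$$

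Put $F_a=P_1^{-1}\circ P_a$, adding an integer so that $F_a(0)\in[0,1)$. Define

$$\operatorname{cost}(F,a)=\operatorname{var}F+\int\|Q(Fz)-Q(z)\cdot a\|\,dz.$$

Comparing both vectors in the integral with $\psi(\xi_\nu(P_az))$ and using (5) gives $\operatorname{cost}(F_a,a)\le10\eta$.

**Step 3: Nested commutators.** Pairs form a group under $(F,a)(E,a')=(E\circ F,aa')$. By (5), inversion at most triples the cost, and a product costs at most three times the sum of the two costs.

Fix an expression of each $a\in G$ as a product of at most $\ell$ commutators. Let $F_a^0=F_a$. Obtain $(F_a^{j+1},a)$ by substituting the pair $(F_g^j,g)$ for each element $g$ in the expression for $a$. Then

$$\operatorname{cost}(F_a^j,a)\le C^k\eta\qquad(j\le k).\tag{6}$$

Let $\mathcal F$ consist of the maps $F_a^j$ with $j\le k$, together with the pairwise compositions and commutators of maps with the same $j$. It has $O(k)$ members, each with $\operatorname{var}F\le C^k\eta$.

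**Step 4: The commutators barely move typical points.** Put $\kappa=2^{-k-\ell-2}$. Call $z\in[0,1)$ regular if

$$|F(y)-F(z)-(y-z)|\le\kappa|y-z|\qquad\text{for all }y\in\mathbb R,\ F\in\mathcal F.$$

Apply the Hardy–Littlewood maximal inequality to the periodic functions $|F'-1|$. It shows that the irregular points have measure at most $C\sum_{F\in\mathcal F}\operatorname{var}F/\kappa\le C^k\eta$.

Fix a regular $z$. Write $D(F)=|Fz-z|$ and $D_j=\max_aD(F_a^j)$, so that $D_0\le2$. Let $E,F$ be two of the maps $F_a^j$. Both $E(Fz)$ and $F(Ez)$ lie within $\kappa D_j$ of $Ez+Fz-z$. For the commutator $M=(F\circ E)^{-1}\circ E\circ F$, regularity with respect to $F\circ E$ gives

$$(1-\kappa)D(M)\le|E(Fz)-F(Ez)|\le2\kappa D_j.$$

Thus $D(M)\le4\kappa D_j$. Regularity with respect to $M$ also gives $D(M\circ A)\le D(M)+2D(A)$ for every $A\in\Gamma$. Consequently

$$D_{j+1}\le2^{\ell+2}\kappa D_j=2^{-k}D_j,\qquad\text{and so}\qquad D_k\le2^{1-k^2}.$$

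**Step 5: Conclusion.** The points within $2^{1-k^2}$ of a jump of $Q$ have measure at most $4w2^{-k^2}\le4\cdot2^{-k_0^2}$. At every other regular point, $Q(F_a^kz)=Q(z)$. By (6),

$$\int\|Q(z)-Q(z)\cdot a\|\,dz\le C^k\eta+8\cdot2^{-k_0^2}\qquad(a\in G).$$

The entries of $Q(z)$ sum to zero, so the average of $Q(z)\cdot a$ over $a$ vanishes. Therefore

$$e_{B_0}\le e_{t-1}=\int\|Q\|^2\le\int\|Q\|\le C^k\eta+8\cdot2^{-k_0^2}.$$

Choose a large constant $k_0$, and then $b=2^{C'k}$ with a large integer constant $C'$. Since $\ln w\le k^2$, the right-hand side is at most $1/(4|G|)$. Finally, $\mathbb E\|q_{B_0}(X_{B_0})\|_1\le\sqrt{|G|e_{B_0}}\le1/2$. □

**Corollary F.2.** *After $JB_0$ letters, the expected distance in Lemma F.1 is at most $2^{-J}$.*

*Proof.* Condition on the states at all multiples of $B_0$. The $J$ segment products are then independent, with laws $\mu_j$ that depend only on the two adjacent states. Writing $*$ for convolution on $G$,

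$$\|\mu_1*\dots*\mu_J-\mathrm u\|_1=\|(\mu_1-\mathrm u)*\dots*(\mu_J-\mathrm u)\|_1\le\prod_j\|\mu_j-\mathrm u\|_1.$$

Lemma F.1 holds for every starting state. By the Markov property, the product has expectation at most $2^{-J}$. By convexity, conditioning only on the final state cannot increase the expected distance. □

### F.2 Removing the levels one at a time

**Proposition F.3.** *Let $\chi$ be a function on $G$ and $p^*=\max_y|\chi^{-1}(y)|/|G|$. Consider a circular cascade with $n$ levels and width $w\ge2$. If $J\ge1$ and $K\ge(JB_0)^n$, then every function of $S_K$ equals $\chi(\Pi_K)$ with probability at most $p^*+K2^{-J}$.*

*Proof.* Put $B=JB_0$. Conditioning on some initial letters changes the initial state and translates $\chi$, but preserves $p^*$. We may therefore assume $K=B^n$. We use induction on $n$, the case $n=0$ being immediate.

Divide the letters into $K'=K/B$ segments. Condition on the sequence $Z$ of first-level states at their boundaries. The segments are then independent. By Corollary F.2, the laws $\mu_k$ of their products satisfy $\mathbb E\|\mu_k-\mathrm u\|_1\le2^{-J}$.

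Given $Z$, sample the input in two stages. First, independently for each $k$ and $a\in G$, draw a word $W_{k,a}$ from the law of segment $k$ conditioned on having product $a$. If $\mu_k(a)=0$, choose any word of length $B$. Second, draw independent $a_k\sim\mu_k$ and use the input $W_{1,a_1}\cdots W_{K',a_{K'}}$. This produces the correct conditional law.

Fix $Z$ and all the words. Let the letter $a_k$ act on levels $2,\dots,n$ by running $W_{k,a_k}$, with the first level started in the state prescribed by $Z$. Compositions of circular maps are circular, so this defines a circular cascade with $n-1$ levels. The original prediction is a function of its final state, and the target is $\chi(a_1\cdots a_{K'})$.

Replacing the $a_k$ by uniform letters changes the success probability by at most $\sum_k\|\mu_k-\mathrm u\|_1$. The induction hypothesis and averaging give the bound $p^*+2K'2^{-J}\le p^*+K2^{-J}$. □

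*Proof of Theorem 3.2(3).* Apply Proposition D.4 with $K=T$. If $N\le c\sqrt{\log T}$, then $\log w=O(\log T)$. Take $J=\lceil\log(2T^2)\rceil$, so that $\log(JB_0)=O(\sqrt{\log T})$. For small $c$ we obtain $(JB_0)^{3N}\le\sqrt T$. Proposition F.3 with injective $\chi$ bounds the success probability of the network by $1/|G|+1/T$. □

*Proof of Theorem 3.2(2).* The transition monoid contains a non-solvable group. The last term $G$ of its derived series is nontrivial and perfect.

We first represent all elements of $G$ by words of equal length. Choose nonempty words $w_a$ inducing $a\in G$, and put $n=|G|$. The words $w_aw_bw_a^{n-1}w_b^{n-1}$ and $w_a^nw_b^n$ have equal length and induce $aba^{-1}b^{-1}$ and $1$, respectively. Since $G$ is perfect, each $g$ is thus induced by a word that has the same length as some word $E_g$ inducing $1$. Appending all $E_h$ with $h\ne g$ gives words $V_g$ of one common length.

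Since $G$ is nontrivial, some state $q$ satisfies $qg\ne qg'$ for two elements $g,g'\in G$. By minimality, there are a word $u$ leading to $q$ and a word $v$ for which $\chi(g)=\omega(qgv)$ is not constant.

Feed the network $uV_{g_1}\cdots V_{g_K}v$, with $K$ maximal such that the total length $T'$ is at most $T$. Then $K=\Theta(T)$. Apply Propositions D.4 and F.3 as above, attaching $u$ and $v$ to the outer blocks. A network of size at most $c\sqrt{\log T}$ is correct at time $T'$ with probability at most $1-1/|G|+1/T'<1$. □

## G Proof of the upper bound in Theorem 3.2

All hidden neurons in this section have $\beta=\vartheta=1$, reset to zero and no recurrent connections. The output layer has $\beta^{L+1}=0$ and copies spikes.

### G.1 Basic operations

A **signal** is a sequence with values in a set of bounded size, encoded by spike trains. A **module** is a plain network of bounded size. Layers introduce no time delay in (1). The following modules work up to time $T$.

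1. **Logic.** A neuron with unit weights computes OR, and a neuron with current $1-x(t)$ computes NOT. Their potentials remain zero. Hence any fixed function of boundedly many signals is a module.
2. **Latches.** Give a neuron the current $1+2T^2\,\mathrm{set}(t)-2T\,\mathrm{clear}(t)$, where the two commands never occur together. Start it at $0$ (on) or $-2T$ (off). Before each step its potential is an integer in $[-2T^2,0]$. It fires continually from a set command on and is silent from a clear command on, in each case until the next command. Thus a module can sample a signal on command and hold its value.
3. **Clocks.** A neuron with bias $1/p$ and a suitable initial potential fires on any prescribed residue class modulo $p$. Together with latches, this yields every periodic signal with boundedly many changes per period, however long the period is.
4. **Delays.** Two latches that sample at alternate times provide the previous value of a signal.
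5. **Modular counters.** For fixed $p$, start $p$ neurons at $0,1/p,\dots,(p-1)/p$, and give each the current $1/p$ per event. At each event exactly one fires. It identifies the event count modulo $p$, which a latch holds.

Single-input OR neurons relay signals. A chain of $r$ modules, with boundedly many signals passed between consecutive modules, therefore has width $O(1)$ and depth $O(r)$.

### G.2 A product stored in one integer

Fix a nontrivial finite group $G$. Assign distinct numbers $\lambda(g)\in\{1,3,9,\dots\}$ to its nonidentity elements, and put $\lambda(1)=0$. Let $\Lambda=\max_g\lambda(g)$, and fix a power of two $P\ge2\Lambda$.

**Lemma G.1.** *There is a $P$-periodic function $h:\mathbb Z\to G$ with $h(0)=1$ such that $h(x+\lambda(g))=h(x)g$ whenever $x\le0<x+\lambda(g)$.*

*Proof.* These constraints are the edges of a simple graph on the integers in $(-\Lambda,\Lambda]$. Each edge joins a nonpositive and a positive integer whose absolute values sum to a power of three.

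Suppose there is a cycle, and take a vertex on it with largest absolute value $r\ge1$. Its two edges give distinct powers of three in $[r,2r]$, which is impossible. So the graph is a forest. Label each tree consistently from a root, taking $0$ as a root with label $1$. Label the remaining residues modulo $P$ arbitrarily and extend periodically. □

Consider a counter that starts at $x=0$. On a letter $g$, it emits the **residual**

$$h(x)\,g\,h(x+\lambda(g))^{-1}$$

and moves to $x+\lambda(g)$. By telescoping, the product of the letters equals the product of the residuals times $h(x)$, where $x$ is the current value.

Identity letters have identity residuals. After $n$ nonidentity letters, the counter has passed at least $n/P$ multiples of $P$, counting $0$, and at most one per step. By Lemma G.1, these steps also have identity residuals. So at most $(1-1/P)n$ residuals are nontrivial.

Let $B\ge2$ be a power of two, and put

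$$r=P(1+\log B),\qquad b=PB,\qquad m=b^r.$$

Chain $r$ counters, each reading the residuals of its predecessor. Since $(1-1/P)^rB<1$, the last counter emits only identities on words of length at most $B$. The counter values satisfy $x_i\le\Lambda B<b$, so they are the digits of an integer $X=\sum_ix_ib^{r-i}\in\langle m\rangle$. The product of the letters is

$$\operatorname{val}(X)=h(x_r)\cdots h(x_1),\qquad\text{while}\qquad\log m=O(\log^2B).\tag{7}$$

We now split the update for a letter $g$ into unit increments. The letter $g^{(i)}$ that reaches counter $i$ depends only on $g$ and on $x_1,\dots,x_{i-1}$ modulo $P$. For $i=r,\dots,1$ and, within each $i$, for $j=1,\dots,\Lambda$, let **phase $(i,j)$** consist of $b^{r-i}$ repetitions of

$$X\leftarrow X+\mathbb 1[\lambda(g^{(i)})\ge j],\tag{8}$$

with $g^{(i)}$ computed from the current digits of $X$. No digit $x_i$ overflows, so $x_1,\dots,x_{i-1}$ keep their old values during these phases. Hence the phases perform exactly the required update. They use at most $2\Lambda b^{r-1}\le m$ increments.

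### G.3 An integer stored in one neuron

Divide time into **rounds**, each consisting of two **sweeps** of $m$ steps. Let $\tau=(t-1)\bmod m$ be the position within a sweep. Measure potentials and currents in units of $1/m$, so that the threshold is $m$. A neuron **stores** $X\in\langle m\rangle$ if its potential between rounds is $m-1-X$.

**Lemma G.2 (Register).** *Let $e(t)$ be a binary signal with $e(0)=0$ that vanishes in all second sweeps. Give a neuron the current*

$$1+\tfrac12\big(e(t)-e(t-1)\big).$$

*Suppose it stores $X$ before some round, and let $e_\tau$ denote the signal at position $\tau$ of that round's first sweep. If $X'=X+e_X<m$, then the neuron stores $X'$ after the round, and its last spike in the round occurs at position $X'$.*

*Proof.* Until the neuron fires, its potential at position $\tau$ of the first sweep is $m+\tau-X+e_\tau/2$. So it fires at $\tau=X$. Later in this sweep its potential is $\tau-X+(e_\tau-e_X)/2<m$.

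In the second sweep, until it fires, its potential is $m+\tau-X-e_X/2$. So it fires at $\tau=X'$. It then collects $m-1-X'$ further units. □

An additional current $2m$ in the first step of a round forces a spike at position $0$. The round then proceeds as if $X=0$. We call this **clearing** the register.

Let $D_0\ge2m^2$ be a power of two. Schedule the increments (8), one per round, in every period of $D_0$ steps, and leave the remaining rounds idle. A **controller** outputs $\operatorname{val}(\tau)$ and a signal $e_g$ for each $g\in G$. In the first sweep of a scheduled round, $e_g$ is the indicator in (8) evaluated at $X=\tau$. At all other times it is zero. By Lemma G.2, a register driven by $e_g$ for one period processes the letter $g$.

**Lemma G.3.** *The controller is a chain of $O(\log B)$ modules.*

*Proof.* Let $\tau_i$ be the $i$-th digit of $\tau$ in base $b$. The signal $\tau_i\bmod P$ is periodic with $P$ changes per period. The indicators of phase $(i,j)$ and of first sweeps have at most two changes per period. Module $i$ generates these signals with clocks.

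It receives three signals from its predecessor: the map $g\mapsto g^{(i)}$, the product $h(\tau_{i-1})\cdots h(\tau_1)$, and the contributions of earlier modules to $(e_g)_{g\in G}$. All three have bounded range, and it updates them by logic. □

### G.4 Computing in real time

For a power of two $D$, divide time into blocks of length $D$. Let $\Pi^D(t)$ be the product of the input letters from the start of the current block through time $t$.

**Lemma G.4.** *If $D\ge D_0$, one module computes $\Pi^{BD}$ from $\Pi^D$ and the controller signals.*

*Proof.* Consider a block of length $BD$ and number its $D$-blocks by $k\in[B]$. Put $L_1=1$, and for $k>1$ let $L_k$ be the product over block $k-1$. Sample $\Pi^D$ at block ends, delay the result by one step, and override it when $k=1$. This provides $L_k$ throughout block $k$.

Clear a register at the start of block $1$. Drive it by $e_{L_k}$ during the first $D_0$ steps of block $k$, and by $e=0$ during the rest. It processes only $B$ letters between clearings, so (7) applies. Latch $\operatorname{val}(\tau)$ whenever the register fires. At the end of block $k$, this latch holds $L_1\cdots L_k$.

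Sampling, delaying and overriding as before provides $V_k=L_1\cdots L_{k-1}$ throughout block $k$, with $V_1=1$. Logic now computes $\Pi^{BD}(t)=V_kL_k\Pi^D(t)$. □

**Proposition G.5.** *A chain of $O(\sqrt{\log T})$ modules solves the word problem of $G$ up to time $T$.*

*Proof.* Suppose $\Pi^{D_0}$ is available, where $D_0=2^d$. Take $B=2^{\lfloor c\sqrt d\rfloor}$. By (7), there are constants $c>0$ and $d_0$ such that $B\ge2$ and $2m^2\le D_0$ whenever $d\ge d_0$.

Build one controller and relay its signals through $\lceil d/\log B\rceil$ successive modules from Lemma G.4. This uses $O(\sqrt d)$ modules in total and yields $\Pi^{2^{d'}}$ with $2d\le d'\le3d$.

The initial signal $\Pi^{2^{d_0}}$ needs only boundedly many delays, clocks and logic modules. Repeat the construction until the block length is at least $T$. The values of $d$ at least double each time, and those used are below $\log T$. Their square roots therefore sum to $O(\sqrt{\log T})$. □

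*Proof of Theorem 3.2(1).* We use the following form of the theorem of Krohn & Rhodes (1965). The state of a finite automaton is a function of the state of a finite cascade of components of two kinds:

- flip-flops, which can be set, cleared or left unchanged;
- simple groups acting on themselves by right multiplication, each a quotient of a group contained in the transition monoid.

The action on each component is a function of the current letter and the previous states of earlier components.

The cascade depends only on the task. We implement its wiring by logic and delays, its flip-flops by latches, and its groups by Proposition G.5. This gives width $O(1)$ and depth $O(\sqrt{\log T})$. All periods and register ranges are $T^{O(1)}$, so all parameters are rationals with $O(\log T)$ bits.

For a solvable task, every simple group in the cascade is cyclic of some prime order $p$. Its state is determined by the number of occurrences of each of its letters modulo $p$. Modular counters then replace Proposition G.5, and the depth is bounded. □
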